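\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\WW}{\mathbb W}
\newcommand{\EE}{\mathbb E}
\newcommand{\hC}{\widehat C}
\newcommand{\ba}{\bar\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{Sharp Rates and Cross-Validation for Regularized Multivariate Functional Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized multivariate functional principal component analysis (ReMFPCA) is known to be consistent for a fixed component, provided that the eigenfunctions have finite roughness and the smoothing parameters tend to zero. We strengthen this to a finite-sample bound that needs no smoothness and holds for every component and any number of variables. For polynomially decaying eigenvalues and eigenfunctions of trigonometric-type roughness, the worst-case squared error of the $k$th component has exact order $k^2/n+\ba k^5$, where $\ba$ is the largest smoothing parameter. This holds for small $\ba k^5$ and for $k$ nearly as large as $\sqrt n$. For a fixed component we find a necessary and sufficient condition for the usual Gaussian limit. For typical smooth eigenfunctions it reads $\ba=o(n^{-4/5})$. Finally, under mild nondegeneracy conditions, we prove that the cross-validated estimator has this Gaussian limit. If the search is limited to parameters of size at least $1/n$, it also recovers second derivatives.
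\end{abstract}

\section{Introduction}
Functional principal components (PCs) summarize a sample of curves by a few modes of variation. Sample PCs are as rough as the curves, so they are commonly smoothed. Silverman (1996) did this by adding a roughness penalty to the norm. Haghbin, Zhao and Maadooliat (2023) extended the method to vectors of $p$ functions, with one smoothing parameter $\alpha_j$ per variable, and called it ReMFPCA. Their main result, Theorem 4.2 of that paper, states that each fixed eigenpair is estimated consistently, almost surely, when all $\alpha_j\to0$. It assumes continuous covariance kernels (A1), eigenfunctions of finite roughness (A2) and a simple spectrum (A3).

The closest quantitative work concerns $p=1$. Under fourth moments and finite roughness, Qi and Zhao (2011) bound the bias of an eigenfunction by $O(\alpha^{1/2})$ and obtain asymptotic normality for $\alpha=o(1/n)$.\footnote{The orders attributed to Qi and Zhao are quoted from memory. None of our proofs uses them.} Lakraj and Ruymgaart (2017) study the estimator by perturbation theory in an abstract Hilbert space, and Bali et al.\ (2011) prove consistency of robust versions. Zhao et al.\ (2026) develop algorithms and tuning criteria for ReMFPCA.

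Sharp results for a growing index $k$ are available for other estimators. Without a penalty the squared error has order $k^2/n$ (Hall and Horowitz, 2007; Wahl, 2022; Jirak and Wahl, 2023). Yan and Yao (2026) obtain minimax rates for sieve estimators from discretely observed curves. To our knowledge, neither the exact effect of Silverman's penalty nor the behavior of its cross-validated version has been determined.

We improve the consistency theorem in three ways.
\begin{enumerate}
\item Theorem \ref{main} is a finite-sample bound for all $k$, $p$ and $\alpha$. It implies consistency without A1 and A2, with only the $k$th eigenvalue simple. Theorem \ref{rate} shows that it gives the exact worst-case rate $k^2/n+\ba k^5$ on a standard class.
\item Theorem \ref{fixed} and its corollaries give necessary and sufficient conditions for the Gaussian limit. They also show that $\alpha_j\asymp1/n$ is the only order that always gives both this limit and consistency in the Sobolev norm under finite roughness.
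\item Theorem \ref{cv} replaces the hypothesis $\alpha\to0$ by selection through cross-validation.
\end{enumerate}

Sections 2 and 3 fix the notation and recall the estimator. Section 4 contains the error bounds and limit theory, Section 5 treats cross-validation, and Section 6 concludes. All proofs are in the appendix.

\section{Preliminary Notations}
Let $\mathcal T_1,\dots,\mathcal T_p$ be compact intervals and $\HH=\prod_jL^2(\mathcal T_j)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. For operators, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. Let $W_j^2$ be the Sobolev space of order two on $\mathcal T_j$, and let $\WW=\prod_jW_j^2$ with $\|x\|_\WW^2=\|x\|^2+\|x''\|^2$. For $\alpha\in[0,\infty)^p$ put $\ba=\max_j\alpha_j$ and
\[
q(x,y)=\sum_j\alpha_j\ip{x_j''}{y_j''},\qquad q(x)=q(x,x),\qquad \ip xy_\alpha=\ip xy+q(x,y).
\]
The last form makes $\WW_\alpha=\{x\in\HH:x_j\in W_j^2\text{ whenever }\alpha_j>0\}$ a Hilbert space.

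Let $Q_j$ be the self-adjoint operator of the form $\ip{x''}{y''}$ on $W_j^2$. It is the fourth derivative with $x''=x'''=0$ at both endpoints. On $[0,1]$ it has an orthonormal basis of smooth eigenfunctions $e_l$. The eigenvalues $0=\nu_1=\nu_2<\nu_3<\cdots$ are those of the free beam, so $\nu_{l+1}\le(\pi l)^4$, and $\nu_l\asymp l^4$ for $l\ge3$. Other intervals differ by scaling.

The half-smoothing operator is $S=\mathrm{diag}\{(I+\alpha_jQ_j)^{-1/2}\}$. Write $T=S^2$ and $U=I-T$, with a subscript $\alpha$ when needed. Then
\begin{equation}\label{T}
\ip{Tf}v_\alpha=\ip fv\quad(v\in\WW_\alpha),\qquad q(Tf)=\ip{Uf}{Tf}.
\end{equation}
By the spectral theorem, $0\le U\le I$, the map $\alpha\mapsto U_\alpha$ is strongly continuous, and $\|U_\alpha f\|$ is nondecreasing in each $\alpha_j$. In particular $U_\alpha\to0$ uniformly on compact subsets of $\HH$ as $\ba\to0$.

\section{Regularized multivariate functional PCA}
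Let $X,X_1,\dots,X_n$ be iid in $\HH$. We assume $\EE\|X\|^2<\infty$ throughout. The covariance operator $C$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\psi_k=(\psi_{k1},\dots,\psi_{kp})$. Let $P_k$ be the orthogonal projection onto $\HH_k=\mathrm{span}(\psi_1,\dots,\psi_k)$. Put
\[
Y_i=X_i-\bar X,\qquad \hC=n^{-1}\sum_iY_i\otimes Y_i,\qquad \Delta=\hC-C.
\]
The divisor $n-1$ would only rescale the estimated eigenvalues.

ReMFPCA successively maximizes $\ip{\hC u}u/\|u\|_\alpha^2$ subject to orthogonality in $\ip\cdot\cdot_\alpha$. The maxima $\hat\lambda_k^\alpha$ are the eigenvalues of $S\hC S$. Let $\tilde\psi_k^\alpha$ be a $k$th maximizer, normalized so that $\|\tilde\psi_k^\alpha\|=1$ and $\ip{\tilde\psi_k^\alpha}{\psi_k}\ge0$. The pair $(\mu,\varphi)=(\hat\lambda_k^\alpha,\tilde\psi_k^\alpha)$ satisfies
\begin{equation}\label{eig}
\ip{\hC\varphi}v=\mu\ip\varphi v_\alpha\quad(v\in\WW_\alpha),\qquad\text{that is,}\qquad T\hC\varphi=\mu\varphi.
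\end{equation}
The choice $\alpha=0$ gives the ordinary sample PCs $\tilde\psi_k^0$.

\section{Consistency and Asymptotic Results}
In this section $\lambda_k$ is a simple positive eigenvalue. Its gap is $g=\min(\lambda_{k-1}-\lambda_k,\lambda_k-\lambda_{k+1})>0$, where $\lambda_0=\infty$.

\subsection{Finite-Sample Bounds}
Define
\[
\Gamma=|C-\lambda_kI|+g\,\psi_k\otimes\psi_k,\qquad |x|^2=\ip{\Gamma x}x,\qquad \delta=\|\Gamma^{-1/2}\Delta\Gamma^{-1/2}\|.
\]
With $\Omega=\Gamma^{-1}C$, put
\[
r_k=\tr\Omega=\frac{\lambda_k}g+\sum_{l\ne k}\frac{\lambda_l}{|\lambda_l-\lambda_k|},\qquad s_k=\tr\Omega+\tr\Omega^2.
\]
The weighted error $\delta$ comes from Wahl (2019), and the relative rank $r_k$ from Jirak and Wahl (2023). The penalty is unbounded, so it is never small in the sense of $\delta$. We measure it by
\[
N(x)=\min\{\|u-x\|^2+q(u):u\in\WW_\alpha,\ P_ku=x\},\qquad
\beta=\max_{0\ne x\in\HH_k}\frac{\lambda_kN(x)}{|x|^2}.
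\]

\begin{lemma}\label{beta}
For $x\in\HH_k$ the minimum is attained at a unique point $Jx$, which is linear in $x$. For a fixed law and fixed $k$, $\beta\to0$ as $\ba\to0$. If $\HH_k\subset\WW$, then $N(x)\le\ba\|x''\|^2$.
\end{lemma}

Part (b) below uses the following condition, which Gaussian laws satisfy with $\kappa=3$:
\begin{equation}\label{kurt}
\EE\ip{X-\EE X}u^4\le\kappa\ip{Cu}u^2\qquad(u\in\HH).
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following hold for all $n$, $p$ and $k$.

(a) For every sample and every $\alpha$ with $\delta+\beta\le1/12$,
\[
|\hat\lambda_k^\alpha-\lambda_k|\le2(\delta+\beta)g,\qquad
\|\tilde\psi_k^\alpha-\psi_k\|^2+\frac{\lambda_k}g\,q(\tilde\psi_k^\alpha)\le c(\beta+\delta^2).
\]

(b) Under \eqref{kurt}, for every deterministic $\alpha$ and $t>0$, with probability at least $1-2/t$,
\[
\|\tilde\psi_k^\alpha-\psi_k\|^2\le c\Big\{\beta+\frac{t\kappa s_k}n+\Big(\frac{t\kappa r_k^2}n\Big)^2\Big\}.
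\]
\end{theorem}

The strong law in the Hilbert--Schmidt space gives $\delta\le\|\Delta\|/g\to0$ almost surely. Part (a) and Lemma \ref{beta} therefore yield the following statement, which contains the theorem of Haghbin et al.\ (2023).

\begin{corollary}\label{cons}
If $\lambda_k$ is simple and positive and $a_n\to0$, then almost surely
\[
\sup_{\ba\le a_n}\big(|\hat\lambda_k^\alpha-\lambda_k|+\|\tilde\psi_k^\alpha-\psi_k\|\big)\to0.
\]
\end{corollary}

To show that the bound is sharp, take $\mathcal T_j=[0,1]$. Fix $a>1$, $\kappa\ge3$, $B\ge\pi^4$, and a sequence $\lambda_l\downarrow0$ with $\lambda_l-\lambda_{l+1}\asymp l^{-a-1}$. Let $\mathcal P_k$ be the class of laws with these eigenvalues that satisfy \eqref{kurt} and
\[
\|x''\|^2\le Bk^4\|x\|^2\qquad(x\in\HH_k).
\]
Brownian motion and the Brownian bridge are examples with $a=2$.

\begin{theorem}\label{rate}
Let $k$, $p$ and the deterministic vector $\alpha$ depend on $n$, with $k^2\log^4(2k)\le n$. Then, uniformly over $\mathcal P_k$,
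\[
\|\tilde\psi_k^\alpha-\psi_k\|^2=O_p(k^2/n+\ba k^5).
\]
There are $c_0,c_1>0$, depending only on the fixed quantities above, such that $\ba k^5\le c_0$ implies
\[
\liminf_{n\to\infty}\ \sup_{\mathcal P_k}\ \Pr\big\{\|\tilde\psi_k^\alpha-\psi_k\|^2\ge c_1(k^2/n+\ba k^5)\big\}\ge1/4.
\]
With $k^2/n$ alone, this lower bound holds for every estimator.
\end{theorem}

Thus ReMFPCA is uniformly consistent when $\ba k^5\to0$, and it is not when $\ba k^5=c_0$. In the range $\ba k^5\le c_0$ it attains the minimax rate exactly when $\ba=O(n^{-1}k^{-3})$. The number of variables plays no role. For comparison, the leading term of the squared bias bound of Qi and Zhao (2011) has order $\alpha k^6$ on this class.

\subsection{Limit Distribution of a Fixed Component}
Now fix the law, $p$ and $k$. Let $R$ equal $(\lambda_kI-C)^{-1}$ on $\psi_k^\perp$, with $R\psi_k=0$, and put
\[
b_k(\alpha)=\lambda_k\|RU_\alpha\psi_k\|.
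\]
If $\EE\|X\|^4<\infty$, then $\sqrt n\Delta$ converges in law, in the Hilbert--Schmidt space, to a centered Gaussian operator $Z$ (Dauxois et al., 1982). We ask when ReMFPCA keeps the limit of the ordinary sample PC:
\begin{equation}\label{clt}
\sqrt n(\tilde\psi_k^\alpha-\psi_k)\Rightarrow RZ\psi_k\quad\text{in }\HH.
\end{equation}

\begin{theorem}\label{fixed}
Let $\alpha$ possibly depend on the data, with $\ba\to0$ almost surely. Then almost surely
\begin{align*}
\tilde\psi_k^\alpha-\psi_k&=w_n+o(\|w_n\|),\qquad w_n=RT\Delta\psi_k-\lambda_kRU\psi_k,\\
\hat\lambda_k^\alpha-\lambda_k&=\ip{\Delta\psi_k}{\psi_k}-\lambda_k\ip{U\psi_k}{\psi_k}(1+o(1))+o(\|\Delta\|).
\end{align*}
If $\ba\to0$ in probability, the same holds with $o_p$. If $\alpha$ is deterministic, $\ba\to0$ and $\EE\|X\|^4<\infty$, then \eqref{clt} holds if and only if $\sqrt n\,b_k(\alpha)\to0$.
\end{theorem}

For smooth eigenfunctions the bias comes from the endpoints, as it does for smoothing splines (Rice and Rosenblatt, 1983).

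\begin{corollary}\label{bdry}
Let each $\psi_{kj}$ have four square-integrable derivatives. Let $\Theta_j$ be the sum of the squares of $\psi_{kj}''$ at the two endpoints of $\mathcal T_j$. Then, as $\ba\to0$,
\[
b_k(\alpha)^2=2^{-3/2}\sum_j\Theta_j\alpha_j^{5/4}+o(\ba^{5/4}).
\]
Hence, if all $\Theta_j>0$ and $\EE\|X\|^4<\infty$, a deterministic sequence $\alpha\to0$ satisfies \eqref{clt} if and only if $\ba=o(n^{-4/5})$.
\end{corollary}

This covers every eigenfunction of Brownian motion. Convergence in $\HH$ says nothing about roughness, which is the reason for penalizing. The next result concerns the Sobolev norm and does not require smooth sample paths.

\begin{corollary}\label{sob}
Let $\alpha\to0$ be deterministic with positive entries. The following are equivalent.

(i) $\alpha_j\asymp1/n$ for every $j$.

(ii) Whenever $\EE\|X\|^4<\infty$, $\lambda_k$ is simple and positive, and $\psi_k\in\WW$, the limit \eqref{clt} holds and $\|\tilde\psi_k^\alpha-\psi_k\|_\WW\to0$ in probability.

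If the condition $\psi_k\in\WW$ is dropped, no such sequence $\alpha$ gives \eqref{clt} for all Gaussian laws.
\end{corollary}

The proof shows that in the previously known range for normality, $\alpha=o(1/n)$, the roughness of the estimate can diverge although all eigenfunctions are infinitely differentiable.

\section{Cross-Validation Strategy}
Fix $p$ and $K$ with $\lambda_1>\dots>\lambda_K>\lambda_{K+1}$. Split the sample into $V=V_n$ consecutive blocks $I_v$ of equal size, where $2\le V\le n$. The case $V=n$ is leave-one-out. Let $\hC_v$ and $\hC_{-v}$ be the averages of $Y_i\otimes Y_i$ inside and outside $I_v$. Let $\Pi_m^\alpha(A)$ be the orthogonal projection in $\HH$ onto the span of the first $m$ regularized PCs of a covariance operator $A$, with ties broken arbitrarily. The criterion of Silverman (1996), with $V$ folds and $K$ components, is
\[
\mathrm{CV}(\alpha)=\frac1n\sum_{m\le K}\sum_{v\le V}\sum_{i\in I_v}\|Y_i-\Pi_m^\alpha(\hC_{-v})Y_i\|^2.
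\]
Let $\hat\alpha$ be a measurable minimizer over a possibly random set $\mathcal A_n\subset[0,\alpha_*]^p$, where $\alpha_*<\infty$ is arbitrary and fixed. We require $\mathcal A_n$ to contain a reference point $\alpha^\circ$. This is either $0$ or, if $\HH_K\subset\WW$, the vector $(1/n,\dots,1/n)$. The final estimator $\tilde\psi_k^{\hat\alpha}$ uses the whole sample. Consider two conditions.
\begin{itemize}
\item[B1.] For some $\tau>0$, almost surely for all large $n$, we have $\hat\lambda_m^\alpha-\hat\lambda_{m+1}^\alpha\ge\tau$ for all $m\le K$ and $\alpha\in\mathcal A_n$.
\item[B2.] For every $j$, some $\psi_{kj}$ with $k\le K$ is neither zero nor an eigenfunction of $Q_j$.
\end{itemize}
B1 can always be enforced by discarding each $\alpha$ for which one of these gaps is below a fixed fraction of its value at $\alpha^\circ$. B2 excludes the case in which the PCs diagonalize the penalty of some variable.

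\begin{theorem}\label{cv}
Let $k\le K$.

(a) Under B1, $\tilde\psi_k^{\hat\alpha}\to\psi_k$ almost surely. If also $\EE\|X\|^4<\infty$, then $\|\tilde\psi_k^{\hat\alpha}-\psi_k\|=O_p(n^{-1/2})$.

(b) Assume $\EE\|X\|^4<\infty$, B2, and either B1 or $V=o(n)$. Then, in probability,
\[
\hat\alpha\to0,\qquad\hat\lambda_k^{\hat\alpha}\to\lambda_k,\qquad\sqrt n\,\|\tilde\psi_k^{\hat\alpha}-\tilde\psi_k^0\|\to0.
\]
In particular, \eqref{clt} holds with $\alpha=\hat\alpha$.

(c) If in addition to the assumptions of (b) we have $\HH_K\subset\WW$ and $\mathcal A_n\subset[1/n,\alpha_*]^p$, then $\|\tilde\psi_k^{\hat\alpha}-\psi_k\|_\WW\to0$ in probability.
\end{theorem}

With $\alpha^\circ=0$, parts (a) and (b) need no smoothness. The proof compares CV with the training error. This idea goes back to Stone (1977), and D{\ae}hlen et al.\ (2026) use it for tuned parametric estimators. Here the estimator need not be differentiable in $\alpha$ at the limit point $0$, as Corollary \ref{bdry} shows. We therefore differentiate with respect to the operator $T\hC$.

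\section{Conclusion}
ReMFPCA is consistent without smoothness assumptions, and its smoothing bias is controlled by the single quantity $\beta$. The resulting rate $k^2/n+\ba k^5$ is exact. For fixed components, cross-validation preserves the Gaussian limit and can also recover second derivatives.

As in the original consistency theorem, the curves are assumed to be fully observed. We have not removed the logarithm from the range of $k$ in Theorem \ref{rate}, and we do not know whether leave-one-out needs B1.

\appendix
\section*{Appendix}
\section{Proofs}
We assume $\EE X=0$ without loss of generality. We abbreviate $\lambda=\lambda_k$, $\psi=\psi_k$, $\mu=\hat\lambda_k^\alpha$ and $\varphi=\tilde\psi_k^\alpha$. Write
\[
\varphi=\gamma\psi+z,\qquad z\perp\psi,\qquad0\le\gamma\le1.
\]
Then $1-\gamma\le\|z\|^2$ and $\|z\|^2\le\|\varphi-\psi\|^2\le2\|z\|^2$.

\begin{proof}[Proof of Lemma \ref{beta}]
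Since $\WW$ is dense in $\HH$, we have $P_k\WW=\HH_k$. The constraint set is thus a nonempty closed affine subspace of $\WW_\alpha$. On it the objective equals $\|u\|_\alpha^2-\|x\|^2$. So $Jx$ is its element of least norm, which is unique and linear in $x$, and $N$ is a quadratic form.

Choose a linear map $\sigma:\HH_k\to\WW$ with $P_k\sigma=I$. For $w\in\WW$, the point $u=w+\sigma(x-P_kw)$ is feasible, and $u\to x$ as $w\to x$. Hence $N(x)\to0$ as $\ba\to0$. Since $\HH_k$ has finite dimension, $\beta\to0$. The last claim follows by taking $u=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Implicit constants in this proof are absolute. Put $\varepsilon=2(\delta+\beta)$ and, on $\WW_\alpha$,
\[
\mathfrak a(u,v)=\ip{Cu}v-\lambda\ip uv_\alpha,\qquad\tn u^2=|u|^2+\lambda q(u).
\]
We use $g\le\lambda$, $g\|u\|^2\le|u|^2$, $|\psi|^2=g$ and $|\ip{\Delta u}v|\le\delta|u||v|$. For $d\perp\HH_k$ we also have $|d|^2\le\lambda\|d\|^2$. Thus, for $x\in\HH_k$,
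\begin{equation}\label{lift}
|Jx-x|^2+\lambda q(Jx)\le\beta|x|^2,\qquad\tn{Jx}^2\le(1+\beta)|x|^2.
\end{equation}
If $x=t\psi+w$ with $w\in\HH_{k-1}$, and $d=Jx-x$, then
\begin{equation}\label{head}
\mathfrak a(Jx,Jx)=|w|^2+\ip{Cd}d-\lambda N(x)\ge|w|^2-\beta|x|^2.
\end{equation}

\emph{Step 1: the eigenvalue.} For $u=t\psi+y$ with $y\perp\HH_k$,
\[
\ip{\hC u}u\le\lambda\|u\|^2-(1-\delta)|y|^2+\delta gt^2\le(\lambda+\delta g)\|u\|^2.
\]
For $u=Jx$ with $x=t\psi+w$ as above, \eqref{lift} and \eqref{head} give
\[
\ip{\hC u}u-\lambda\|u\|_\alpha^2\ge|w|^2-\varepsilon|x|^2\ge-\varepsilon gt^2\ge-\varepsilon g\|u\|_\alpha^2.
\]
The first family has codimension $k-1$ and the second has dimension $k$. The min--max principle gives $|\mu-\lambda|\le\varepsilon g$.

\emph{Step 2: inverting $\mathfrak a$.} Let $\mathbb G=\WW_\alpha\cap\psi^\perp$. It is a Hilbert space under $\tn\cdot$, and $\mathfrak a$ is bounded and symmetric on it. We use a sign-reversed test function, a device known as $T$-coercivity (Bonnet-Ben Dhia et al., 2010).

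Write $u\in\mathbb G$ as $Jx+y$, where $x=P_ku\in\HH_{k-1}$ and $y\perp\HH_k$. Put $u^\flat=Jx-y$. The map $u\mapsto u^\flat$ is an involution of $\mathbb G$. We have $\mathfrak a(y,y)=-\tn y^2$, and the cross terms in $\mathfrak a(u,u^\flat)$ cancel. Hence
\begin{align*}
\mathfrak a(u,u^\flat)&\ge(1-\beta)|x|^2+\tn y^2\ge\tfrac12\big(\tn{Jx}^2+\tn y^2\big)\\
&=\tfrac14\big(\tn u^2+\tn{u^\flat}^2\big)\ge\tfrac12\tn u\,\tn{u^\flat}.
\end{align*}
The self-adjoint operator representing $\mathfrak a$ is therefore bounded below in norm by $1/2$, so it is invertible. For every bounded functional $\ell$ on $\mathbb G$, with dual norm $\|\ell\|_*$, there is a unique $u\in\mathbb G$ with
\begin{equation}\label{inv}
\mathfrak a(u,\cdot)=\ell,\qquad\text{and it satisfies}\qquad\tn u\le2\|\ell\|_*.
\end{equation}
This step uses only $\beta\le1/12$.

\emph{Step 3: the eigenfunction.} Let $d=J\psi-\psi$ and $h=\varphi-\gamma J\psi\in\mathbb G$, so that $z=\gamma d+h$. By \eqref{lift} and the triangle inequality,
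\[
\Xi:=\{|z|^2+\lambda q(\varphi)\}^{1/2}\le\sqrt{\beta g}+\tn h.
\]
For $v\in\mathbb G$, equation \eqref{eig} reads
\begin{equation}\label{heq}
\mathfrak a(h,v)=-\gamma\ip{\Delta\psi}v+\ell(v),\qquad
\ell(v)=-\gamma\,\mathfrak a(J\psi,v)-\ip{\Delta z}v+(\mu-\lambda)\ip\varphi v_\alpha.
\end{equation}
Here $\mathfrak a(J\psi,v)=\ip{(C-\lambda)d}v-\lambda q(J\psi,v)$ has modulus at most $\sqrt{\beta g}\,\tn v$. Also $g|\ip\varphi v_\alpha|=g|\ip zv+q(\varphi,v)|\le\Xi\tn v$. With Step 1 we obtain
\begin{equation}\label{ell}
\|\ell\|_*\le\sqrt{\beta g}+3(\delta+\beta)\Xi.
\end{equation}
Since $|\ip{\Delta\psi}v|\le\delta\sqrt g\,\tn v$, \eqref{inv} gives $\Xi\le3\sqrt{\beta g}+2\delta\sqrt g+\Xi/2$. Thus
\begin{equation}\label{energy}
\Xi\le\sqrt g\,(6\sqrt\beta+4\delta).
\end{equation}
As $\|\varphi-\psi\|^2\le2|z|^2/g$, this proves (a).

\emph{Step 4: the stochastic bound.} Part (b) is trivial if $\beta>1/24$, so let $\beta\le1/24$. For $f\in\HH$, let $Lf\in\mathbb G$ solve $\mathfrak a(Lf,\cdot)=\ip f\cdot$. The operator $L$ is deterministic, and $M=\Gamma^{1/2}L\Gamma^{1/2}$ has norm at most $2$ by \eqref{inv}.

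If $\delta\le1/24$, then \eqref{ell} and \eqref{energy} give $\|\ell\|_*\lesssim\sqrt g(\sqrt\beta+\delta^2)$. By \eqref{heq}, $\|h+\gamma L\Delta\psi\|\le2\|\ell\|_*/\sqrt g$. Moreover $\|d\|^2\le N(\psi)\le\beta$. Therefore
\begin{equation}\label{lin}
\|\varphi-\psi\|^2\lesssim\|L\Delta\psi\|^2+\beta+\delta^4.
\end{equation}
This is trivially true when $\delta>1/24$ as well.

By \eqref{kurt}, $\EE\ip{\bar X}u^4\le3\kappa\ip{Cu}u^2/n^2$. Writing $\hC=n^{-1}\sum_iX_i\otimes X_i-\bar X\otimes\bar X$ and using Cauchy--Schwarz, we get $\EE\ip{\Delta u}v^2\le8\kappa\ip{Cu}u\ip{Cv}v/n$. Summing over orthonormal bases gives, for bounded deterministic $A_1,A_2$,
\begin{equation}\label{mom}
\EE\|A_1\Delta A_2\|_\HS^2\le\frac{8\kappa}n\tr(A_1CA_1^*)\tr(A_2^*CA_2).
\end{equation}
In particular $\EE\delta^2\le8\kappa r_k^2/n$. Since $\lambda\Gamma^{-1}\le I+\Omega$,
\[
\lambda\tr(LCL^*)\le\tr\{(I+\Omega)M\Omega M^*\}\le4(\tr\Omega+\tr\Omega^2).
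\]
So $\EE\|L\Delta\psi\|^2\le32\kappa s_k/n$. Two applications of Markov's inequality in \eqref{lin} prove (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
We have $g\asymp\lambda/k$. The $l$th weight in the sum defining $r_k$ is $O(1)$ for $l\le k/2$, is $O(k/(1+|l-k|))$ for $k/2<l<2k$, and is $O((k/l)^a)$ for $l\ge2k$. Hence $r_k\lesssim k\log(2k)$ and $s_k\lesssim k^2$. The restriction on $k$ then gives $r_k^2/n\lesssim k/\sqrt n\to0$. Lemma \ref{beta} gives $\beta\lesssim\ba k^5$. The upper bound now follows from Theorem \ref{main}(b).

For the lower bounds we use Gaussian laws supported on a single variable $j$ with $\alpha_j=\ba$.

\emph{The term $k^2/n$.} This is the standard two-point argument. Take $\psi_l=e_l$ for one law. For the other, rotate $(e_k,e_{k+1})$ by the angle $\theta=c'k/\sqrt n$. Both laws are in $\mathcal P_k$, because $\nu_{k+1}\le(\pi k)^4$. The Kullback--Leibler divergence between the two samples is
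\[
n\sin^2\theta\,\frac{(\lambda_k-\lambda_{k+1})^2}{2\lambda_k\lambda_{k+1}}\lesssim c'^2.
\]
For small $c'$, their total variation distance is at most $1/2$. The two targets are at distance of order $\theta$, even up to sign. So every estimator has squared error $\gtrsim k^2/n$ with probability at least $1/4$ under one of the laws. This settles the case $\ba k^5\le c_2k^2/n$, for any fixed $c_2$.

\emph{The term $\ba k^5$.} Let $c_2k^2/n<\ba k^5\le c_0$. Let $m$ be the least index with $\sigma:=\ba\nu_m\ge1/k$. For small $c_0$ we have $m>k+2$, and hence $\sigma\asymp1/k$. Define $\theta\in(0,\pi/4)$ by $\sin^2\theta=k^4/\nu_m\asymp\ba k^5$. Set
\[
\psi_l=e_{l+1}\ (l<k),\qquad\psi_k=\cos\theta\,e_1+\sin\theta\,e_m,\qquad\chi=\psi_{k+1}=-\sin\theta\,e_1+\cos\theta\,e_m,
\]
and use the remaining $e_l$ for the later eigenfunctions. This law is in $\mathcal P_k$. Taking $v=\chi$ in \eqref{eig} gives
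\[
\gamma\mu\sigma\sin\theta\cos\theta=(\lambda_{k+1}-\mu-\mu\sigma\cos^2\theta)\ip z\chi+\gamma\ip{\Delta\psi}\chi+\ip{\Delta z}\chi.
\]
We have $\delta^2=O_p(k/\sqrt n)$. For small $c_0$, with probability tending to one, Theorem \ref{main}(a) applies and $\gamma\ge1/2$. The left side is then $\gtrsim g\sin\theta$.

On the right, the first term is $O(g\|z\|)$. The second is $gO_p(k/\sqrt n)$ by \eqref{mom}. The third is at most $\delta\Xi|\chi|\lesssim g\delta(\sin\theta+\delta)$ by \eqref{energy}. Hence
\[
\|z\|\ge c''\sin\theta-O_p(k/\sqrt n),
\]
where $c''>0$ and the $O_p$ bound do not depend on $c_2$. A large $c_2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Put $E=T\hC-C=T\Delta-UC$. Since $C$ is compact, $\|E\|\to0$. Corollary \ref{cons} gives $\mu\to\lambda$ and $\varphi\to\psi$. By \eqref{eig}, $(\lambda-C)\varphi=(E+\lambda-\mu)\varphi$. Applying $R$ yields
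\[
z=\gamma RE\psi+R(E+\lambda-\mu)z=\gamma w_n+o(\|z\|).
\]
Together with $1-\gamma\le\|z\|^2$, this proves the first expansion.

Put $u=\ip{U\psi}\psi$. Taking the inner product of the same equation with $\psi$ gives
\[
\gamma(\mu-\lambda)=\ip{\Delta\varphi}{T\psi}-\gamma\lambda u-\ip z{CU\psi}.
\]
Here $\|z\|=O(\|\Delta\|+\sqrt u)$ and $\|CU\psi\|\le\|CU^{1/2}\|\sqrt u=o(\sqrt u)$. The second expansion follows. The versions in probability have the same proof.

Under fourth moments $\sqrt n\Delta\psi$ is tight, so $\sqrt nU\Delta\psi\to0$ in probability. Thus
\[
\sqrt n\,w_n=\sqrt nR\Delta\psi-m_n+o_p(1),\qquad m_n=\sqrt n\lambda RU\psi.
\]
If $m_n\to0$, then \eqref{clt} follows. Conversely, \eqref{clt} and the first expansion imply $\sqrt n\,w_n\Rightarrow RZ\psi$. The deterministic sequence $m_n$ is then tight, hence relatively compact. For any limit point $m$, the variables $RZ\psi-m$ and $RZ\psi$ have the same law, so $m=0$.
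\end{proof}

\begin{proof}[Proof of Corollary \ref{bdry}]
Consider one component $f=\psi_{kj}$ on $[0,l]$, with $\alpha_j=h^4$. By \eqref{T}, $u=Uf$ satisfies $\ip uv_\alpha=h^4\ip{f''}{v''}$. The function
\[
w(t)=e^{-t/\sqrt2}\{\cos(t/\sqrt2)-\sin(t/\sqrt2)\}
\]
satisfies $w''''=-w$, $w''(0)=1$, $w'''(0)=0$ and $\int_0^\infty w^2=2^{-3/2}$. Put
\[
u_0(t)=h^2\{f''(0)w(t/h)+f''(l)w((l-t)/h)\}.
\]
Since $u_0+h^4u_0''''=0$, integration by parts gives
\[
\ip{u-u_0}v_\alpha=h^4\ip{f''''}v+h^4\big[(f-u_0)''v'-(f-u_0)'''v\big]_0^l.
\]
At the endpoints, $(f-u_0)''$ is exponentially small in $1/h$ and $(f-u_0)'''$ is bounded. The Sobolev inequality on an interval of length $h$ gives $|v|+h|v'|\lesssim h^{-1/2}\|v\|_\alpha$ there. Taking $v=u-u_0$ yields $\|u-u_0\|=O(h^{7/2})$.

Now $\|u_0\|^2=2^{-3/2}\Theta_jh^5+o(h^5)$. Also $h^{-5/2}u_0\to0$ weakly, because it is bounded and concentrates at the endpoints. Hence $\ba^{-5/8}U\psi\to0$ weakly. The operator $\lambda R-I=CR-\psi\otimes\psi$ is compact, so $\lambda RU\psi=U\psi+o(\ba^{5/8})$. Summing over $j$ gives the formula, and Theorem \ref{fixed} gives the criterion.
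\end{proof}

The next lemma is used for both Corollary \ref{sob} and Theorem \ref{cv}.

\begin{lemma}\label{W}
Let $\EE\|X\|^4<\infty$ and $\psi\in\WW$. Let $\alpha$ be possibly random, with $\ba\to0$ in probability and $\min_jn\alpha_j\ge c>0$. If \eqref{clt} holds, then $\|\varphi-\psi\|_\WW\to0$ in probability.
\end{lemma}
\begin{proof}
The sequence $f_n=\sqrt n(\hC\varphi-\lambda\psi)=\sqrt n\Delta\psi+\sqrt nC(\varphi-\psi)+o_p(1)$ is tight in $\HH$. By \eqref{eig}, $\mu\varphi=\lambda T\psi+n^{-1/2}Tf_n$. We have $\mu\to\lambda$, and $T\psi\to\psi$ in $\WW$ by the spectral theorem. Finally, \eqref{T} gives
\[
n^{-1}\|(Tf_n)''\|^2\le c^{-1}q(Tf_n)\le c^{-1}\|Uf_n\|\|f_n\|=o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{sob}]
For $f\in W_j^2$, dominated convergence gives
\begin{equation}\label{small}
\|Uf\|^2=\alpha_j\sum_l\nu_l\ip f{e_l}^2\frac{\alpha_j\nu_l}{(1+\alpha_j\nu_l)^2}=o(\alpha_j).
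\end{equation}
So (i) implies (ii), by Theorem \ref{fixed} and Lemma \ref{W}. For the converse we take $k=1$ and Gaussian laws supported on variable $j$.

Suppose that $n\alpha_j$ is unbounded. Regard $\sqrt nU$ as a map from $W_j^2\cap e_1^\perp$ to $L^2$. Testing on $e_m$ with $\alpha_j\nu_m\asymp1$ shows that its norm is $\gtrsim\sqrt{n\alpha_j}$. By the uniform boundedness principle, $\sqrt n\|Uf\|$ is unbounded for some $f\in W_j^2\cap e_1^\perp$ with $\|f\|=1$. Take $\psi=(e_1+f)/\sqrt2$. Since $U\psi\perp e_1$, we have $|\ip{U\psi}\psi|\le\|U\psi\|/\sqrt2$. Since $\lambda R\ge I$ on $\psi^\perp$, it follows that $b_1(\alpha)\ge\|U\psi\|/\sqrt2=\|Uf\|/2$. So \eqref{clt} fails. On $L^2\cap e_1^\perp$ the norm of $\sqrt nU$ is $\sqrt n$ for any $\alpha_j>0$, and the same argument proves the last claim of the corollary.

Suppose next that $\liminf n\alpha_j=0$. Choose a subsequence $n_i$ along which $n_i\alpha_j\le4^{-i}$, and distinct $m_i\ge3$ with $\alpha_j\nu_{m_i}\asymp1$. Let
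\[
X=\xi_0e_1+\sum_{i\ge1}2^{-i/2}\xi_ie_{m_i},
\]
with independent standard normal $\xi_i$. For $n=n_i$ and $e=e_{m_i}$, \eqref{eig} gives
\[
\{\mu(1+\alpha_j\nu_{m_i})-2^{-i}\}\ip\varphi e=\ip\varphi{\Delta e}.
\]
By \eqref{mom}, $\sqrt{2^in}\,\|\Delta e\|=O_p(1)$. Since $\varphi\to e_1$, the central limit theorem gives $G_i:=\sqrt{2^in}\ip\varphi{\Delta e}\Rightarrow N(0,1)$. The factor in braces is bounded with probability tending to one. Hence
\[
\|\varphi''\|^2\ge\nu_{m_i}\ip\varphi e^2\gtrsim\frac{G_i^2}{2^in\alpha_j}\ge2^iG_i^2\to\infty
\]
in probability, and (ii) fails.
\end{proof}

For cross-validation we need differentiability that is uniform in the penalty.

\begin{lemma}\label{smooth}
Let $A$ be a covariance operator with $\|A\|\le\Lambda$. Suppose that the eigenvalues of $S_\alpha AS_\alpha$ satisfy $\mu_m-\mu_{m+1}\ge\tau>0$. There are $r,c>0$, depending only on $\Lambda$ and $\tau$, and a map $F$ on the operator-norm ball of radius $r$ about $T_\alpha A$, with the following properties. The first three derivatives of $F$ are bounded by $c$. If $A'$ is a covariance operator and $T_{\alpha'}A'$ lies in the ball, then $F(T_{\alpha'}A')=\Pi_m^{\alpha'}(A')$.
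\end{lemma}
\begin{proof}
The identity
\[
(\zeta-TA)^{-1}=\zeta^{-1}\{I+TA^{1/2}(\zeta-A^{1/2}TA^{1/2})^{-1}A^{1/2}\}
\]
shows that the nonzero eigenvalues of $TA$ are positive and semisimple. They are those of $SAS$, and the eigenvectors are the regularized PCs. The circle with diameter $[\mu_m-\tau/2,\Lambda+\tau/2]$ is at distance at least $\tau/2$ from the spectrum and from $0$. On it, the identity bounds the resolvent in terms of $\Lambda$ and $\tau$.

For a small $r<\tau/2$ and $M$ in the ball, the Neumann series shows that the Riesz projection $\Phi(M)=(2\pi i)^{-1}\oint(\zeta-M)^{-1}d\zeta$ has rank $m$ and bounded derivatives of each order. If $M=T_{\alpha'}A'$, no eigenvalue lies to the right of the circle. The range of $\Phi(M)$ is then spanned by the first $m$ regularized PCs.

The orthogonal projection $F$ onto the range of $\Phi$ satisfies $F(I+\Phi-\Phi^*)=\Phi$, as in Kerzman and Stein (1978). Since $\Phi-\Phi^*$ is skew-adjoint, $I+\Phi-\Phi^*$ has an inverse of norm at most $1$. Differentiating $F=\Phi(I+\Phi-\Phi^*)^{-1}$ gives the bounds.
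\end{proof}

\begin{proof}[Proof of Theorem \ref{cv}]
Write $\av$ for the average over folds, $\Pi_m^\alpha=\Pi_m^\alpha(\hC)$ and $D_v=\hC-\hC_{-v}$. Then $\av D_v=0$ and $\hC_v=\hC+(V-1)D_v$. Put
\[
G_{mv}^\alpha=\Pi_m^\alpha(\hC-D_v)-\Pi_m^\alpha,\qquad\mathcal E(\alpha)=\sum_{m\le K}\tr\{\hC(\Pi_m^0-\Pi_m^\alpha)\}.
\]
Then $\mathrm{CV}(\alpha)=\sum_m\tr\{\hC(I-\Pi_m^0)\}+\mathcal E(\alpha)-\rho(\alpha)$, where
\begin{equation}\label{rho}
\rho(\alpha)=\sum_{m\le K}\big[\tr(\hC\,\av G_{mv}^\alpha)+(V-1)\av\tr(D_vG_{mv}^\alpha)\big].
\end{equation}
Consequently
\begin{equation}\label{basic}
\mathcal E(\hat\alpha)\le\mathcal E(\alpha^\circ)+\rho(\hat\alpha)-\rho(\alpha^\circ).
\end{equation}

\emph{Step 1: $\mathcal E$ controls the PCs.} For an orthogonal projection $\Pi$ of rank $m$, expansion in the eigenbasis of $\hC$ gives
\begin{equation}\label{curv}
\tfrac12(\hat\lambda_m^0-\hat\lambda_{m+1}^0)\|\Pi-\Pi_m^0\|_\HS^2\le\tr\{\hC(\Pi_m^0-\Pi)\}\le\tfrac12\hat\lambda_1^0\|\Pi-\Pi_m^0\|_\HS^2.
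\end{equation}
Let $\theta=\max_m\|\Pi_m^\alpha-\Pi_m^0\|$. Then $\|(I-\Pi_k^0)\varphi\|\le\theta$. By \eqref{eig}, $\hC\varphi$ is orthogonal to the range of $\Pi_{k-1}^\alpha$. So for $l<k$,
\[
\hat\lambda_l^0\,|\ip\varphi{\tilde\psi_l^0}|=|\ip{\hC\varphi}{(\Pi_{k-1}^0-\Pi_{k-1}^\alpha)\tilde\psi_l^0}|\le\hat\lambda_1^0\theta.
\]
With our sign convention it follows that, almost surely for large $n$ and for all $\alpha$,
\begin{equation}\label{vec}
\|\tilde\psi_k^\alpha-\tilde\psi_k^0\|^2\lesssim\mathcal E(\alpha).
\end{equation}
By Corollary \ref{cons} and \eqref{curv}, $\mathcal E(\alpha^\circ)\to0$ almost surely. Under fourth moments, Theorem \ref{fixed} and \eqref{small} give $\tilde\psi_l^{\alpha^\circ}-\tilde\psi_l^0=o_p(n^{-1/2})$ for $l\le K$. Hence $\mathcal E(\alpha^\circ)=o_p(1/n)$.

\emph{Step 2: the size of the deletions.} Put
\[
\eta=\sum_v\|D_v\|_\HS^2,\qquad\eta_\alpha=\sum_v\|U_\alpha D_v\|_\HS^2.
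\]
We have $\sum_v\|D_v\|_\HS\le4\tr\hC$. Since the blocks are consecutive,
\[
\max_v\|D_v\|_\HS\le\frac5n\max_{l\le n}\Big\|\sum_{i\le l}(Y_i\otimes Y_i-C)\Big\|_\HS\to0
\]
almost surely, by the strong law and $\bar X\to0$. Thus $\eta\to0$ almost surely.

Now assume fourth moments. Define $\widetilde D_v$ like $D_v$, with $X_i$ in place of $Y_i$. If $\bar X_v$ denotes the mean of block $v$, then
\[
\sum_v\|D_v-\widetilde D_v\|_\HS^2\le\frac{4\|\bar X\|^2}{(V-1)^2}\sum_v\|\bar X_v-\bar X\|^2=O_p(n^{-2}).
\]
For bounded deterministic $A$, independence of the blocks gives
\[
\EE\sum_v\|A\widetilde D_v\|_\HS^2\le\frac V{(V-1)n}\EE(\|AX\|^2\|X\|^2).
\]
Taking $A=I$ shows that $\eta=O_p(1/n)$. For $A=U_{(t,\dots,t)}$, the last expectation tends to $0$ as $t\downarrow0$. Since $\eta_\alpha$ is monotone in $\alpha$, we conclude that
\begin{equation}\label{eta}
\eta_\alpha=o_p(1/n)\quad\text{for every random $\alpha$ that tends to $0$ in probability.}
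\end{equation}

\emph{Step 3: proof of (a).} By B1 and $\max_v\|D_v\|\le\sqrt\eta$, Lemma \ref{smooth} applies about $T_\alpha\hC$ for large $n$, with constants uniform over $\mathcal A_n$. It gives $\|G_{mv}^\alpha\|\lesssim\|D_v\|$. The linear Taylor terms average to zero, so $\|\av G_{mv}^\alpha\|\lesssim\av\|D_v\|^2$. Each $G_{mv}^\alpha$ has rank at most $2K$, and $\tr\hC$ is bounded. Hence \eqref{rho} gives $\sup_{\mathcal A_n}|\rho|\lesssim\eta$.

By \eqref{basic}, $\mathcal E(\hat\alpha)\to0$ almost surely, and $\mathcal E(\hat\alpha)=O_p(1/n)$ under fourth moments. Now \eqref{vec}, with Corollary \ref{cons} and Theorem \ref{fixed} at $\alpha=0$, proves (a).

\emph{Step 4: a finer bound near zero.} Assume fourth moments, and let $\alpha\to0$ in probability. Put $\omega=\|U\hC\|+\sqrt\eta=o_p(1)$. For each $m$, take $F$ from Lemma \ref{smooth} with center $C$. With probability tending to one, its ball contains $T(\hC-tD_v)$ and $\hC-tD_v$ for all $v$ and $t\in[0,1]$. These two points differ by at most $\omega$. Taylor's formula gives
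\begin{align*}
G_{mv}^\alpha&=-\int_0^1F'(T(\hC-tD_v))[TD_v]\,dt,\\
\av G_{mv}^\alpha&=\av\int_0^1(1-t)F''(T(\hC-tD_v))[TD_v,TD_v]\,dt.
\end{align*}
Subtracting the same formulas with $T=I$ yields
\begin{align*}
\|G_{mv}^\alpha-G_{mv}^0\|&\lesssim\omega\|D_v\|+\|UD_v\|,\\
\|\av(G_{mv}^\alpha-G_{mv}^0)\|&\lesssim\av\big(\omega\|D_v\|^2+\|UD_v\|\|D_v\|\big).
\end{align*}
The difference in the first line has rank at most $4K$. By \eqref{rho} and \eqref{eta},
\begin{equation}\label{equi}
|\rho(\alpha)-\rho(0)|\lesssim\omega\eta+\sqrt{\eta\,\eta_\alpha}=o_p(1/n).
\end{equation}
The same formulas give $\rho(0)=O_p(1/n)$. This step does not use B1.

\emph{Step 5: $\hat\alpha\to0$.} We first find a random covariance operator $A_n$ such that, in probability,
\begin{equation}\label{An}
A_n\to C,\qquad\Pi_m^{\hat\alpha}(A_n)\to P_m\quad(m\le K).
\end{equation}
Under B1, Step 3 and \eqref{curv} allow $A_n=\hC$.

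If $V=o(n)$, the block size diverges and $\av\|\hC_v-C\|=o_p(1)$. Thus, uniformly in $\alpha$,
\[
\mathrm{CV}(\alpha)=K\tr\hC-\sum_m\av\tr\{C\,\Pi_m^\alpha(\hC_{-v})\}+o_p(1).
\]
By Steps 1 and 4, $\mathrm{CV}(\alpha^\circ)=K\tr\hC-\sum_m\tr(CP_m)+o_p(1)$. Therefore the nonnegative quantities $\sum_m\tr\{C(P_m-\Pi_m^{\hat\alpha}(\hC_{-v}))\}$ have average $o_p(1)$. Let $A_n=\hC_{-v}$ for the fold with the smallest value. Step 2 and the population version of \eqref{curv} give \eqref{An}.

The range of $\Pi_m^{\hat\alpha}(A_n)$ is invariant under $T_{\hat\alpha}A_n$. So \eqref{An} implies $f(\hat\alpha)=o_p(1)$, where
\[
f(\alpha)=\sum_{m\le K}\|(I-P_m)T_\alpha CP_m\|.
\]
The function $f$ is continuous on $[0,\alpha_*]^p$. If $f(\alpha)=0$, the self-adjoint operator $T_\alpha$ preserves $\HH_1,\dots,\HH_K$, so $\psi_1,\dots,\psi_K$ are eigenvectors of $T_\alpha$. If some $\alpha_j>0$, each $\psi_{kj}$ is then zero or an eigenfunction of $Q_j$, contrary to B2. Hence $f$ vanishes only at $0$. By compactness, $\hat\alpha\to0$ in probability.

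\emph{Step 6: proof of (b) and (c).} Corollary \ref{cons} gives $\hat\lambda_k^{\hat\alpha}\to\lambda_k$ in probability. Apply \eqref{equi} to both $\hat\alpha$ and $\alpha^\circ$. Then \eqref{basic} gives $\mathcal E(\hat\alpha)=o_p(1/n)$, and \eqref{vec} proves (b). Part (c) follows from (b) and Lemma \ref{W}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. \emph{Ann. Statist.} 39, 2852--2882.

Bonnet-Ben Dhia, A.-S., Ciarlet, P., Jr. and Zw\"olf, C. M. (2010). Time harmonic wave diffraction problems in materials with sign-shifting coefficients. \emph{J. Comput. Appl. Math.} 234, 1912--1919.

D{\ae}hlen, I., Hjort, N. L. and Hob{\ae}k Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.

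Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. \emph{J. Multivariate Anal.} 12, 136--154.

Haghbin, H., Zhao, Y. and Maadooliat, M. (2023). Regularized multivariate functional principal component analysis. arXiv:2306.13980.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.

Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \emph{Adv. Math.} 412, 108808.

Kerzman, N. and Stein, E. M. (1978). The Cauchy kernel, the Szeg\H{o} kernel, and the Riemann mapping function. \emph{Math. Ann.} 236, 85--93.

Lakraj, G. P. and Ruymgaart, F. (2017). Some asymptotic theory for Silverman's smoothed functional principal components in an abstract Hilbert space. \emph{J. Multivariate Anal.} 155, 122--132.

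Qi, X. and Zhao, H. (2011). Some theoretical properties of Silverman's method for smoothed functional principal component analysis. \emph{J. Multivariate Anal.} 102, 741--767.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. \emph{Ann. Statist.} 11, 141--156.

Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. \emph{Ann. Statist.} 24, 1--24.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. \emph{J. Roy. Statist. Soc. B} 39, 44--47.

Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 58. arXiv:2005.06869.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

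Zhao, Y., Haghbin, H., Sanders, R. and Maadooliat, M. (2026). A functional SVD framework for regularized multivariate functional PCA with dual penalization. arXiv:2609.14815.
\par\endgroup
\end{document}
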